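# The Limits of Budget-Independent Defense in Rooted Weighted Trees Modeling Layered Cyber-security Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the layered-security model of Agnarsson, Greenlaw, and Kantabutra, a defender assigns given penetration costs and prizes to the $n$ containers of a rooted tree. An assignment that is optimal against every budget of the attacker need not exist. We determine how close to optimal a single assignment can always be. Call a security system *$(\alpha,\beta)$-optimal* if, for every budget $B$, it loses at most $\alpha$ times the least loss achievable against the budget $\beta B$. For models in which the largest cost is at most $\rho$ times the smallest, we prove that the least $\beta\ge1$ that can be guaranteed is
$$\Theta\big((n/\alpha^2)^{1/3}+\min(\rho,n)\big),$$
with absolute implied constants, for all $n$, $\rho\ge 1$, and $\alpha\ge1$. Hence for $\alpha=1$ the answer has order $n^{1/3}$ for unit costs, and it keeps this order as long as the costs differ by a factor of at most $n^{1/3}$. For unit costs a system attaining the bound can be computed in $O(n\log n)$ time, while the earlier level-by-level construction can require $\beta=\Omega(\sqrt n)$ when $\alpha=1$. For unequal costs our upper bound is an existence result. For unit prizes, unrestricted costs, and $\alpha=1$ the answer is $\Theta(n)$, so the known duality between unit costs and unit prizes does not extend to approximate optimality.

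**Keywords:** cyber-security model, security system, system attack, unknown budget, resource augmentation, weighted rooted tree

## 1 Introduction

A layered defense is usually built before anyone knows who will attack it. The same arrangement has to face both an intruder who can break a few layers and an organization that can break most of them. Agnarsson, Greenlaw, and Kantabutra [1] modeled such a defense by a rooted tree, with penetration costs on the edges and prizes on the vertices, and studied the complexity of finding a best attack. In [2] they turned to the defender, who may permute the costs and the prizes. They called the resulting security system *optimal* if it minimizes the attacker's prize for all budgets at once.

The results of [2] show that this requirement can seldom be met. Only rooted paths and rooted stars have an optimal system for all costs and prizes. If all costs equal one (a *P-model*), or all prizes equal one (a *C-model*), then only rooted 3-caterpillars and rooted 4-spiders join the list. A duality explains why these two restrictions lead to the same trees. For the remaining trees, [2] constructs a locally optimal system, called *good*. It leaves open how strong such a system is, how systems should be ranked, and whether a quantifiably better one can be found [2, Section 8].

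In this paper we determine, up to a constant factor, the best guarantee that can replace optimality on arbitrary trees. We allow a factor $\alpha$ in the prize and a factor $\beta$ in the budget, and we exhibit two obstructions. The first uses unit costs and forces $\alpha^2\beta^3=\Omega(n)$. The second uses costs that differ by a factor $\rho$ and forces $\beta=\Omega(\min(\rho,n))$, whatever $\alpha$ is. Our main result, Theorem 7.2, is that nothing worse can happen.

Solutions that are nearly best for all values of a size parameter have been studied elsewhere, for example for matchings by Hassin and Rubinstein [6] and for medians by Mettu and Plaxton [9]. The factor $\beta$ is a form of resource augmentation in the sense of Kalyanasundaram and Pruhs [7]. Our attacker moves as in the expanding search of Alpern and Lidbetter [3], and Lidbetter [8] treats games with several hidden objects. The payoff in those games is an expected search cost, and the hider does not arrange the costs. To our knowledge, no approximation guarantee over all budgets was previously known for the defender's problem of [2]. We borrow two standard devices: tour splitting, as in [5], in Lemma 5.1, and the choice of a sparse residue class, as in [4], in Lemma 7.1. Both lemmas are proved in full.

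The article is organized as follows. Section 2 motivates our measure, and Section 3 gives the definitions. Section 4 contains the lower bounds. In Section 5 we develop tools for comparing two security systems. We apply them to P-models in Section 6 and to general models in Section 7. Section 8 contains conclusions and open problems.

## 2 Rationale for Our Measure of Security

The most direct way to grade a system is to divide its loss by the least possible loss against the same budget. This ratio alone is too fragile. If one prize dwarfs all the others, then a small change in the cost of reaching it changes the ratio by an arbitrary amount. Theorem 4.2 shows that this already happens with three containers.

We therefore also ask how much richer the attacker would have to be to do comparable damage to *every* system. A guarantee with $\alpha=1$ says that whatever an attacker gains from our system with budget $B$ could have been gained from any system with budget $\beta B$. Keeping both factors covers both points of view.

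The ratio $\rho$ between the largest and the smallest cost describes how unequal the available defenses are. It equals one for P-models and is unrestricted for general models, so it connects the two settings of [2].

## 3 Cyber-Security Models and Approximately Optimal Security Systems

We use the model of [2]. We allow non-negative real weights and budgets, and we record the cost of an edge at its head.

**Definition 3.1.** A *cyber-security model (CSM)* is a triple $M=(T,C,P)$. Here $T$ is a rooted tree with a set $V$ of $n$ non-root vertices, called *containers*, and $C$ and $P$ are multisets of $n$ non-negative *costs* and *prizes*. The *spread* of $M$ is $\max C/\min C$, or $\infty$ if $\min C=0$.

A *security system (SS)* is a pair of bijective assignments $c:V\to C$ and $p:V\to P$. An *attack* is a set $S\subseteq V$ that contains all non-root ancestors of its members. With $c(S)=\sum_{v\in S}c(v)$ and $p(S)=\sum_{v\in S}p(v)$, let
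$$\mathrm{pr}^\star(B,c,p)=\max\{p(S): S\text{ is an attack and }c(S)\le B\},\qquad \mathrm{opt}(B)=\min_{(c,p)}\mathrm{pr}^\star(B,c,p).$$

**Definition 3.2.** Let $\alpha,\beta\ge1$. A SS $(c,p)$ is *$(\alpha,\beta)$-optimal* if
$$\mathrm{pr}^\star(B,c,p)\le\alpha\cdot\mathrm{opt}(\beta B)\quad\text{for all }B\ge0.$$
We write $\beta^\star(n,\rho,\alpha)$ for the infimum of all $\beta\ge1$ such that every CSM with at most $n$ containers and spread at most $\rho$ has an $(\alpha,\beta)$-optimal SS.

The optimal systems of [2] are the $(1,1)$-optimal ones. The property in Definition 3.2 is preserved when $\alpha$ or $\beta$ increases, and when all costs are multiplied by a positive constant. Since $\mathrm{pr}^\star$ is non-decreasing in the budget, we have the following.

**Observation 3.1.** *A SS $(c,p)$ is $(\alpha,\beta)$-optimal if $p(S)\le\alpha\cdot\mathrm{pr}^\star(\beta c(S),c',p')$ for every non-empty attack $S$ and every SS $(c',p')$.*

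We call $(c',p')$ the *rival*. The rival may rearrange the costs as well as the prizes.

CONVENTION: For $X\subseteq V$, let $\langle X\rangle$ be the smallest attack containing $X$, and write $c\langle X\rangle$ for its cost. The *$c$-depth* of $v$ is $c\langle v\rangle$, and the *level* of $v$ is $|\langle v\rangle|$. We put
$$R_c(H)=\{v\in V:c\langle v\rangle<H\},\qquad L_x=\{v\in V:|\langle v\rangle|\le x\}.$$
Both sets are attacks. A *chain* is the vertex set of a downward path in $V$, and its *end* is its vertex of largest level. An attack that contains the end of a chain contains the whole chain.

## 4 Models with No Nearly Optimal Security System

The first obstruction comes from a conflict between small and large budgets. Against a small budget the prizes should be deep, while against a large budget they should be far from each other.

**Theorem 4.1.** *Let $\alpha,\beta\ge1$ and $a\ge0$ be integers. There is a P-model with prizes in $\{0,1\}$ and at most $24(a+1)\alpha^2\beta^3$ containers in which every SS $(c,p)$ has a budget $B$ with*
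$$\mathrm{pr}^\star(B,c,p)>\alpha\cdot\mathrm{opt}(\beta B)+a.$$

*Proof.* Let $\ell=4\alpha\beta$ and $k=(a+1)\beta\ell$. Attach to the root $k$ *short legs*, which are paths of $\ell$ containers, and one *long leg* of $2k$ containers. The number of containers is $k(\ell+2)\le24(a+1)\alpha^2\beta^3$. Let $k$ prizes equal one and the others zero.

The unit prizes can be placed on the last $k$ vertices of the long leg, or at the ends of the short legs. These two placements show that
$$\mathrm{opt}(k)=0\qquad\text{and}\qquad\mathrm{opt}(B)\le B/\ell\quad\text{for all }B.$$
Now consider any SS.

FIRST CASE: At least $a+1$ unit prizes lie on short legs. The budget $B=(a+1)\ell$ yields a prize of at least $a+1$, while $\mathrm{opt}(\beta B)=\mathrm{opt}(k)=0$.

SECOND CASE: At least $k-a$ unit prizes lie on the long leg. The budget $B=2k$ yields at least $k-a$, while $\alpha\cdot\mathrm{opt}(\beta B)\le2\alpha\beta k/\ell=k/2$. Since $k>4a$, we have $k-a>k/2+a$. □

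Only $a=0$ is needed below. The general statement shows that the obstruction remains if we forgive the loss of any fixed number of prizes.

The second obstruction is a conflict over the expensive defenses. They are needed both on all entrances and in series in front of the largest prize. For $h=2$ the tree below is that of [2, Theorem 4.1].

**Theorem 4.2.** *Let $h\ge2$ be an integer, and let $\rho,\alpha\ge1$ be real. There is a CSM with $2h-1$ containers and spread $\rho$ that has no $(\alpha,\beta)$-optimal SS with*
$$\beta<\frac{h\rho}{\rho+h-1}.$$

*Proof.* Attach to the root a path of $h$ containers and $h-1$ leaves. Take $h$ costs equal to $\rho$ and $h-1$ costs equal to one. One prize is an integer $N>\alpha(2h-2)$, and the other prizes equal one.

Placing the costs $\rho$ on the children of the root shows that $\mathrm{opt}(B)=0$ for $B<\rho$. Placing them on the path, with $N$ at its end, shows that $\mathrm{opt}(B)\le2h-2$ for $B<h\rho$.

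Let $\beta$ be as in the statement, so that $\beta<\rho$, and consider any SS. If some child of the root has cost one, then the budget $1$ yields a positive prize, although $\mathrm{opt}(\beta)=0$. Otherwise all containers beyond level one have cost one. The budget $B=\rho+h-1$ then yields at least $N$, although $\beta B<h\rho$ and hence $\alpha\cdot\mathrm{opt}(\beta B)<N$. □

A similar tree gives a linear lower bound with equal prizes.

**Example 4.1.** Attach to the root a path of $2h+1$ containers and $h$ leaves, so $n=3h+1$. Consider the C-model with $h+1$ costs equal to one and all other costs zero. Since $\mathrm{opt}(0)=0$, a $(1,\beta)$-optimal SS must put the unit costs on the children of the root. It then loses $2h+1$ against the budget $1$. A rival that puts the unit costs on the first $h+1$ vertices of the path loses at most $2h$ against every budget below $h+1$. Hence $\beta\ge h+1>n/3$.

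A linear factor is the worst that can occur.

**Proposition 4.1.** *Every CSM with $n$ containers has a $(1,n)$-optimal SS.*

*Proof.* Let $T_1,\dots,T_d$ be the subtrees rooted at the children of the root, with sizes $n_1\ge\dots\ge n_d$. Let $c_1\ge\dots\ge c_n$ be the costs. Give the top vertex of $T_i$ the cost $c_i$, and assign the other costs arbitrarily. Assign the prizes in non-increasing order, first to $T_1$, then to $T_2$, and so on.

Let $S$ be a non-empty attack, and let $i$ be the least index such that $S$ meets $T_i$. Then $c(S)\ge c_i$, and $p(S)$ is at most the sum of the $m=n_i+\dots+n_d$ smallest prizes.

In a rival system, the costs $c_1,\dots,c_{i-1}$ lie in at most $i-1$ of the subtrees. The other subtrees together form an attack with at least $m$ containers and cost at most $nc_i$. Its prize is at least $p(S)$, so Observation 3.1 applies. □

## 5 Comparing Two Security Systems

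To use Observation 3.1, we must turn an attack on our system into an attack on the rival. We begin with two lemmas on the cost of collecting a set of containers.

**Lemma 5.1.** *Let $X\subseteq V$ satisfy $c\langle X\rangle\le A$, and suppose that all its vertices have $c$-depth at most $H$.*

*(i) For every integer $t$ with $1\le t\le|X|$, some $t$-element set $Y\subseteq X$ has $c\langle Y\rangle\le H+2tA/|X|$.*

*(ii) For every integer $s\ge1$ and every prize assignment $p$, we have $p(X)\le s\cdot\mathrm{pr}^\star(H+A/s,c,p)$.*

*Proof.* List $X$ as $x_1,\dots,x_K$ in depth-first preorder, and put $a_j=c\langle x_1,\dots,x_j\rangle$. The descendants of a vertex are consecutive in preorder. So, for $i\le j$, any vertex that lies in both $\langle x_1,\dots,x_i\rangle$ and $\langle x_i,\dots,x_j\rangle$ lies in $\langle x_i\rangle$. Therefore
$$c\langle x_i,\dots,x_j\rangle\le H+a_j-a_i.\tag{1}$$

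For (i), take $\lfloor K/t\rfloor\ge K/(2t)$ disjoint blocks of $t$ consecutive elements. Their differences $a_j-a_i$ sum to at most $A$, so one of them is at most $2tA/K$.

For (ii), divide $[0,A]$ into $s$ intervals of length $A/s$, and group the $x_j$ by the interval containing $a_j$. By (1), each group lies in an attack of cost at most $H+A/s$. Some group has prize at least $p(X)/s$. □

**Definition 5.1.** For an attack $R$ and $\lambda>0$, let $\nu_c(\lambda,R)$ be the largest number of pairwise disjoint chains in $R$ that each have $c$-cost at least $\lambda$.

**Lemma 5.2.** *If no cost exceeds $\lambda$, and $X$ is a subset of the attack $R$, then $c\langle X\rangle\le2\lambda\,\nu_c(\lambda,R)+\lambda|X|$.*

*Proof.* Adding the vertices of $X$ one at a time partitions $\langle X\rangle\subseteq R$ into at most $|X|$ chains. Cut each of them, from the top, into chains with cost in $[\lambda,2\lambda)$ and a remainder of cost less than $\lambda$. There are at most $\nu_c(\lambda,R)$ pieces of the first kind and at most $|X|$ remainders. □

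CONVENTION: Let $\pi_1\ge\dots\ge\pi_n$ be the prizes. We describe our prize assignment by a *listing* $v_1,\dots,v_n$ of $V$ with $p(v_k)=\pi_k$, and the rival's by a listing $v'_1,\dots,v'_n$ with $p'(v'_k)=\pi_k$. Put $U_k=\{v_1,\dots,v_k\}$ and $U'_k=\{v'_1,\dots,v'_k\}$. For a fixed attack $S$, we say that a set $X\subseteq V$ *answers* $k\in\{1,\dots,n\}$ if
$$|X\cap U'_k|\ge|S\cap U_k|.$$
A union of sets answers every $k$ that one of the sets answers.

**Lemma 5.3.** *Suppose that $X$ answers every $k$, that its vertices have $c'$-depth at most $H$, and that $c'\langle X\rangle\le A$. Then $p(S)\le s\cdot\mathrm{pr}^\star(H+A/s,c',p')$ for every integer $s\ge1$.*

*Proof.* With $\pi_{n+1}=0$ we have
$$p(S)=\sum_{k=1}^n(\pi_k-\pi_{k+1})|S\cap U_k|\le\sum_{k=1}^n(\pi_k-\pi_{k+1})|X\cap U'_k|=p'(X).$$
Now apply Lemma 5.1(ii) to the rival. □

The next lemma supplies three kinds of answering sets. The second and third exploit a surplus of valuable containers, among which the attacker can pick some that lie close together.

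**Lemma 5.4.** *Let $R$ be an attack whose vertices have $c'$-depth at most $H$. Put $z=n-|R|$, and suppose that $S\cap U_z=\emptyset$. Let $t$ be an integer with $0\le t\le|S|$, and call $k$* light *if $|S\cap U_k|\le t$.*

*(i) Some $X\subseteq R$ with $c'\langle X\rangle\le tH$ answers every light $k$.*

*(ii) If $\lambda>0$ and no cost exceeds $\lambda$, then some $X\subseteq R$ with $c'\langle X\rangle\le H+6\lambda t$ answers every light $k\ge z+\nu_{c'}(\lambda,R)$.*

*(iii) If $W$ is the sum of all costs and $m\ge1$ is an integer, then some $X\subseteq R$ with $c'\langle X\rangle\le H+2tW/m$ answers every light $k\ge z+m$.*

*Proof.* For $t=0$ take $X=\emptyset$. Let $t\ge1$, and note that $t\le|S|\le n-z=|R|$. For $K\le|R|$, let $R[K]$ consist of the first $K$ members of $R$ in the rival's listing. Then
$$|R[K]\cap U'_k|=\min(K,|R\cap U'_k|),\qquad|R\cap U'_k|\ge\max(0,k-z)\ge|S\cap U_k|.$$
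Hence $R[t]$ answers every light $k$, which proves (i).

Next let $0\le m\le|R|$ and $K=\max(m,t)$. We claim that every $t$-element subset of $R[K]$ answers every light $k\ge z+m$. If $K=t$, this was just shown. If $K=m$, it follows from $R[m]\subseteq U'_k$.

For (ii), take $m=\nu_{c'}(\lambda,R)\le|R|$. Lemma 5.2 gives $c'\langle R[K]\rangle\le3\lambda K$, and Lemma 5.1(i) provides the required subset.

For (iii), there is nothing to answer if $m>|R|$. Otherwise apply Lemma 5.1(i) with $c'\langle R[K]\rangle\le W$ and $K\ge m$. □

## 6 Nearly Optimal Security Systems for P-Models

In a P-model there is only one cost assignment, denoted by $\mathbf 1$, and depth equals level. The construction behind [2, Observation 3.2] assigns the prizes in non-decreasing order of level. We call the result a *level system*, and we first determine how strong it is for $\beta=1$.

**Proposition 6.1.** *In a P-model with $n$ containers, every level system is $(2\lceil\sqrt n\,\rceil,1)$-optimal.*

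*Proof.* Let $s=\lceil\sqrt n\,\rceil$, let $S$ be an attack with $|S|=B\ge1$, and let $y=\mathrm{pr}^\star(B,\mathbf 1,p')$ for a rival $p'$. Each set $L_x$ holds the $|L_x|$ smallest prizes under $p$. So every $v\in S\subseteq L_B$ has $p(v)\le\max_{u\in L_B}p'(u)\le y$.

Remove from $S$ its $s$ vertices of largest level, or all its vertices if $B\le s$. Their total prize is at most $sy$. No removed vertex is an ancestor of a remaining one, so any remaining vertices lie in $L_{B-s}$. Since $B-s+n/s\le B$, Lemma 5.1(ii) bounds their total prize by $p(L_{B-s})\le p'(L_{B-s})\le sy$. □

By Theorem 4.1, the order $\sqrt n$ is best possible for $\beta=1$. However, level systems make poor use of a larger $\beta$.

**Example 6.1.** Attach to the root $k$ legs of $k$ containers and one leg of $2k$ containers, so $n=k^2+2k$. Take unit costs, $k$ unit prizes, and all other prizes zero. A level system puts all unit prizes on the long leg and loses $k$ against the budget $2k$. Using the ends of the short legs shows that $\mathrm{opt}(B)\le B/k$. Hence a level system can be $(\alpha,\beta)$-optimal only if $\alpha\beta\ge k/2=\Omega(\sqrt n)$.

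We improve on level systems by moving one well-separated set of containers forward in the listing.

**Theorem 6.1.** *Let $s$ and $b$ be positive integers with $s^2b^3\ge n$. Every P-model with $n$ containers has an $(s,9b)$-optimal SS, and one can be computed in $O(n\log n)$ time. In particular, it has a $(1,9\lceil n^{1/3}\rceil)$-optimal SS.*

*Proof.* Put $\lambda=sb$, $H=sb^2$, $R=R_{\mathbf 1}(H)$, and $Z=V\setminus R$. Let $E$ be the set of ends of a largest family of disjoint chains in $R$ with at least $\lambda$ vertices each. List first $Z$, then $E$, and then the other containers, each group in non-increasing order of level.

Fix a rival and an attack $S$ with $|S|=B\ge1$. By Lemma 5.3 and Observation 3.1, it suffices to find $X\subseteq L_{bB}$ that answers every $k$ and has $|\langle X\rangle|\le8sbB$.

FIRST CASE: $B<\lambda$ or $B\ge H$. All members of $Z\cup E$ have level at least $\lambda$, and $Z$ contains all vertices of level at least $H$. In both situations $V\setminus L_B$ is therefore an initial segment of the listing, and $S$ avoids it. Lemma 5.4(i), applied to $L_B$ with $t=B$, gives $X\subseteq L_B$ that answers every $k$. If $B<\lambda$, then $|\langle X\rangle|\le B^2\le sbB$. If $B\ge H$, then $|\langle X\rangle|\le n\le sbH\le sbB$.

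SECOND CASE: $\lambda\le B<H$. Here $S$ avoids the initial segment $Z$, and $H=b\lambda\le bB$. We apply Lemma 5.4 to $R$ twice.

Each vertex of $S\cap E$ brings its own chain into $S$, so $|S\cap E|\le B/\lambda$. Part (i) with $t=|S\cap E|$ answers all $k\le|Z|+|E|$ at cost at most $BH/\lambda=bB$. Part (ii) with $t=B$ answers all larger $k$ at cost at most $H+6\lambda B\le7sbB$. The union of the two sets is as required.

It remains to compute $E$. Process $R$ in postorder. As soon as a vertex $u$ is the top of a chain of $\lambda$ undeleted vertices, select this chain and delete the subtree of $u$. At that moment, every undeleted chain of at least $\lambda$ vertices that meets the subtree of $u$ contains $u$. So at most one member of a disjoint family meets this subtree, and the selected chain can take its place. By induction, the selected family is a largest one. Storing the height of each undeleted subtree makes this pass linear, and the rest of the construction is sorting. □

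Theorem 4.1, Example 4.1, Proposition 4.1, and Theorem 6.1 give the following.

**Corollary 6.1.** *The least $\beta$ for which a $(1,\beta)$-optimal SS can be guaranteed on at most $n$ containers is $\Theta(n^{1/3})$ for P-models, and $\Theta(n)$ for C-models with unrestricted costs.*

The two classes admit exactly optimal systems on the same trees [2, Theorem 7.2], yet their worst cases are polynomially far apart.

## 7 Nearly Optimal Security Systems for General Models

Applying Theorem 6.1 while ignoring the costs gives $\beta=O(\rho\,n^{1/3})$ for $\alpha=1$. In this section we replace the product by a sum. This requires a careful placement of the costs, because the rival can tailor its own placement to each budget.

CONVENTION: In Lemma 7.1 and in the proof of Theorem 7.1, the costs are scaled to lie in $[1,\rho]$ with $\rho<\infty$. We write $W$ for their sum and $\mu=W/n$ for their mean.

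We first show that one cost assignment can imitate five others along all expensive chains. Enough costs are left over to protect a prescribed set of containers individually.

**Lemma 7.1.** *Let $\gamma_1,\dots,\gamma_5$ be cost assignments, and let $G\subseteq V$ satisfy $|G|\le\lceil W/(4\rho)\rceil$. There is a cost assignment $c$ such that*

*(i) $c(v)\ge\mu/4$ for all $v\in G$, and*

*(ii) $c(Q)\ge\gamma_i(Q)/40$ for every $i$ and every chain $Q$ with $\gamma_i(Q)\ge80\rho$.*

*Proof.* Say that a cost has *class* $j$ if it lies in $[2^j,2^{j+1})$, where $0\le j\le\log_2\rho$. Let $h_j$ be the number of costs of class $j$.

Fix $i$ and $j$, and consider the vertices whose $\gamma_i$-cost has class $j$. Label each such vertex $v$ by the number of such vertices in $\langle v\rangle$, modulo 10. Let $F_{ij}$ be the set of those carrying a least frequent one of the ten residues. Then $|F_{ij}|\le h_j/10$. The labels along a chain are consecutive. So a chain with $m_j$ vertices of class $j$ under $\gamma_i$ contains at least $\lfloor m_j/10\rfloor$ members of $F_{ij}$.

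For each $v\in\bigcup_{i,j}F_{ij}$, take the largest $j$ such that $v\in F_{ij}$ for some $i$, and give $v$ a cost of class $j$. This uses at most $h_j/2$ costs of each class $j$.

Call a class $j$ *high* if $2^j>\mu/4$. The costs below $\mu/2$ sum to at most $W/2$. Hence at least $W/(2\rho)$ costs are at least $\mu/2$, and all of these lie in high classes. At least half of every class is unused, so at least $\lceil W/(4\rho)\rceil$ costs of high classes are unused. Give one to each vertex of $G$ that does not yet have a cost of a high class, replacing its smaller cost if it has one. Distribute the remaining costs arbitrarily. This proves (i).

We have $c(v)\ge2^j$ for all $v\in F_{ij}$, and for fixed $i$ the sets $F_{ij}$ are disjoint. Hence every chain $Q$ satisfies
$$c(Q)\ge\sum_j2^j\Big(\frac{m_j}{10}-1\Big)\ge\frac{\gamma_i(Q)}{20}-2\rho,$$
which implies (ii). □

Five assignments suffice because the comparison depends on the rival's costs through only five counts. We maximize each count separately and then merge the maximizers.

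**Theorem 7.1.** *Let $M$ be a CSM with $n$ containers and spread at most $\rho<\infty$. Let $s\ge1$ be an integer, and let $b\ge80\rho$ satisfy $s^2b^3\ge n$. Then $M$ has an $(s,200b)$-optimal SS.*

*Proof.* We first construct the system. Put
$$H_0=sb,\qquad H_1=sb\mu,\qquad H_2=sb^2\mu.$$
Since $1\le\mu\le\rho\le b$ and $W=n\mu$, we have
$$80\rho\le H_0\le H_1\le H_2,\qquad H_1\le bH_0,\qquad H_2=bH_1,\qquad W\le sbH_2.\tag{2}$$
For a cost assignment $\gamma$, define
$$z_i(\gamma)=n-|R_\gamma(H_i)|\quad(i=0,1,2),\qquad e_i(\gamma)=\nu_\gamma\big(H_{i-1},R_\gamma(H_i)\big)\quad(i=1,2).$$
Choose cost assignments $\gamma_1,\dots,\gamma_5$ that maximize, respectively,
$$z_1+e_1,\qquad z_2+e_2,\qquad z_0,\qquad z_1,\qquad z_2.$$

For $i=0,1,2$, let $Z_i$ be the set of containers that have depth at least $H_i$ under at least one of these five assignments. For $i=1,2$, take $e_i(\gamma_i)$ disjoint chains in $R_{\gamma_i}(H_i)$, each of $\gamma_i$-cost at least $H_{i-1}$, and let $E_i$ be the set of their ends. These ends have $\gamma_i$-depth at least $H_{i-1}$, so
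$$Z_2\subseteq Z_2\cup E_2\subseteq Z_1\subseteq Z_1\cup E_1\subseteq Z_0\subseteq V.\tag{3}$$
The set $E_i$ is disjoint from $V\setminus R_{\gamma_i}(H_i)$, which is a subset of $Z_i$. By the choice of the maximizers, every cost assignment $c'$ therefore satisfies
$$|Z_i|\ge z_i(c')\quad(i=0,1,2),\qquad|Z_i\cup E_i|\ge z_i(c')+e_i(c')\quad(i=1,2).\tag{4}$$

List $V$ so that each set in (3) is an initial segment. Within each of the six resulting groups, list the vertices in non-increasing order of level. This listing defines $p$.

Put $m=\lceil W/(sb)\rceil\le\lceil W/(4\rho)\rceil$. Let $G$ consist of the $m$ vertices that follow $Z_2$ in the listing, or of all vertices after $Z_2$ if there are fewer than $m$. Let $c$ be given by Lemma 7.1. This completes the construction.

Now fix a rival $(c',p')$ and a non-empty attack $S$. Put $B=c(S)$ and $w=40B$. If $S$ contains a vertex $v\in Z_i$, then it contains the chain $\langle v\rangle$, whose $c$-cost is at least $H_i/40$. Likewise, the vertices of $S\cap E_i$ bring disjoint chains of $c$-cost at least $H_{i-1}/40$ into $S$. Together with the lower bounds on single costs, this gives
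$$S\cap Z_i=\emptyset\ \text{ if }w<H_i,\qquad|S\cap E_i|\le\frac{w}{H_{i-1}},\qquad|S\cap G|\le\frac{4B}{\mu},\qquad|S|\le B.\tag{5}$$

We will find a set $X$ that answers every $k$, has all its $c'$-depths at most $bw$, and satisfies $c'\langle X\rangle\le4sbw$. Lemma 5.3 then gives $p(S)\le s\cdot\mathrm{pr}^\star(5bw,c',p')$. Since $5bw=200bB$, the theorem follows from Observation 3.1.

By (4) and (5), Lemma 5.4 applies to $R=R_{c'}(H_i)$ with $H=H_i$ whenever $w<H_i$. We distinguish five cases.

CASE ONE: $w\ge H_2$. A vertex outside $L_w$ has depth greater than $H_2$ under every cost assignment, so it lies in $Z_2$. Hence $V\setminus L_w$ is an initial segment of the listing, and $S$ avoids it because $|S|\le w$. Lemma 5.4(i), with $R=L_w$ and $t=|S|$, gives a set $X\subseteq L_w$ that answers every $k$. Its $c'$-depths are at most $\rho w\le bw$, and $c'\langle X\rangle\le W\le sbw$ by (2).

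CASE TWO: $H_1\le w<H_2$. Take $R=R_{c'}(H_2)$. Its $c'$-depths are below $H_2=bH_1\le bw$. We use each part of Lemma 5.4 once.

- For $k\le|Z_2\cup E_2|$ we have $S\cap U_k\subseteq E_2$. Part (i) with $t=|S\cap E_2|$ answers these $k$ at cost at most $wH_2/H_1=bw$.
- For $|Z_2\cup E_2|<k\le|Z_2\cup G|$ we have $S\cap U_k\subseteq G$, and $k\ge z_2(c')+e_2(c')$ by (4). Part (ii) with $\lambda=H_1$ and $t=|S\cap G|$ answers these $k$ at cost at most $H_2+24H_1B/\mu\le bw+24sbB$.
- If there is a $k>|Z_2\cup G|$, then $|G|=m$, and every such $k$ is at least $z_2(c')+m$. Part (iii) with $t=|S|$ answers these $k$ at cost at most $H_2+2BW/m\le bw+2sbB$.

The union $X$ of the three sets answers every $k$ and has $c'\langle X\rangle\le3bw+26sbB\le4sbw$.

CASE THREE: $H_0\le w<H_1$. Take $R=R_{c'}(H_1)$. Its $c'$-depths are below $H_1\le bH_0\le bw$. Part (i) of Lemma 5.4 with $t=|S\cap E_1|$ answers all $k\le|Z_1\cup E_1|$ at cost at most $wH_1/H_0\le bw$. By (4), part (ii) with $\lambda=H_0$ and $t=|S|$ answers all larger $k$ at cost at most $bw+6sbB$. The union of the two sets is as required.

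CASE FOUR: $s\le w<H_0$. Take $R=R_{c'}(H_0)$. Its $c'$-depths are below $sb\le bw$. Lemma 5.4(i) with $t=|S|$ answers every $k$ at cost at most $sbB$.

CASE FIVE: $w<s$. By (5), $S$ lies in the last group $V\setminus Z_0$ of the listing, and $S\subseteq L_w$. Every vertex outside $L_w$ thus precedes every vertex of $S$, since it lies in an earlier group or has a larger level. So Lemma 5.4 applies to $R=L_w$ with $H=\rho w\le bw$. Part (i) with $t=|S|\le s$ answers every $k$ at cost at most $sbw$. □

**Remark.** Moving to an improved neighboring configuration, in the sense of [2, Definitions 3.3 and 3.5], does not increase the loss at any budget, and such moves cannot cycle. So every $(\alpha,\beta)$-optimal SS can be turned into one that is also good in the sense of [2].

Combining the upper and lower bounds gives our main result.

**Theorem 7.2.** *For all integers $n\ge1$, all $\rho\in[1,\infty]$, and all real $\alpha\ge1$,*
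$$\frac{\Phi}{14}\le\beta^\star(n,\rho,\alpha)\le16000\,\Phi,\qquad\text{where}\quad\Phi=\Big(\frac{n}{\alpha^2}\Big)^{1/3}+\min(\rho,n).$$

*Proof.* Write $\beta^\star=\beta^\star(n,\rho,\alpha)$ and $x=(n/\alpha^2)^{1/3}$.

If $\rho\ge n$, the upper bound follows from Proposition 4.1. Otherwise apply Theorem 7.1 with $s=\lfloor\alpha\rfloor\ge\alpha/2$ and $b=\max(80\rho,2x)$. Then $s^2b^3\ge n$, and $\beta^\star\le200b\le16000\,\Phi$.

For the lower bound, put $\beta=x/10$. If $\beta\ge1$, then
$$24\lceil\alpha\rceil^2\lceil\beta\rceil^3\le768\,\alpha^2\beta^3\le n,$$
so Theorem 4.1 with $a=0$ gives $\beta^\star\ge x/10$. If $\beta<1$, this inequality is trivial.

Next let $h=\lceil n/2\rceil$. If $h\ge2$, apply Theorem 4.2 with spread $\min(\rho,n)$. It gives
$$\beta^\star\ge\frac{\min(h,\rho)}{2}\ge\frac{\min(\rho,n)}{4},$$
and for $h=1$ this is again trivial. Hence $\Phi\le10\beta^\star+4\beta^\star$. □

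## 8 Summary and Conclusions

We determined, up to constant factors, how much a defender must concede in the worst case for not knowing the attacker's budget. The concession is the sum of two terms. The term $(n/\alpha^2)^{1/3}$ is already present with identical defenses, and it shrinks if the defender accepts a larger loss. The term $\min(\rho,n)$ comes from unequal defenses, and no factor in the loss removes it.

For P-models the best order is attained in $O(n\log n)$ time. The level systems of [2] attain the best order when $\beta=1$, but they can miss it by a factor of order $n^{1/6}$ when $\alpha=1$. We made no attempt to optimize the constants.

We end with three questions.

1. The proof of Theorem 7.1 chooses five extremal cost assignments, and we have not shown that they can be found efficiently. Can a system with the same guarantee, up to a constant, be computed in polynomial time?
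2. For a given model and a given $\alpha$, how hard is it to approximate the least $\beta$ for which an $(\alpha,\beta)$-optimal SS exists?
3. Theorem 4.2 and Proposition 4.1 give $\lceil n/2\rceil\le\beta^\star(n,\infty,\alpha)\le n$. What is the exact value?
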